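# Signal Detection under Bounded Non-Proportional Jamming: With Minimal Training, the Minimax SNR Is Logarithmic in the Number of Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—The standard condition number (SCN) detector has a constant false alarm rate (CFAR) when a jammer rescales the noise covariance between training and sensing. This paper determines the order of the signal-to-noise ratio (SNR) that the best detector needs when the jammer can also change the shape of that covariance. The data are complex Gaussian and the signal has rank one. There are $m$ sensors, $n\ge m$ training snapshots and $p\ge m$ sensing snapshots, and the mismatch has condition number at most a fixed $K>1$. For large $m$, the SNR necessary and sufficient for any fixed worst-case total error in $(0,1)$ is of order $\min\{\ln m,\ n/(n-m)\}$. The converse covers all detectors and holds for a weak jammer of rank at most $\sqrt m$. The order is attained by an explicit eigenvalue detector that remains exactly CFAR under rescaling. At $n=p=m$ the optimal SNR is therefore of order $\ln m$, whereas the SCN needs at least order $m$, even without a jammer. The constants are not optimized.

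**Index Terms**—Standard condition number, covariance mismatch, minimax detection, whitening, random matrix theory.

## I. Introduction

Radar and spectrum-sensing receivers learn the noise covariance from noise-only snapshots and use it to whiten later observations. A jammer that appears after training makes this estimate wrong. Udupitiya *et al.* [1] study a jammer whose covariance is proportional to that of the noise. They show that the SCN of the whitened sample covariance is then CFAR, and they derive its distribution. Their closed forms concern minimal training, $n=m$, and their closed-form detection probability concerns $n=p=m$. Scalar mismatch is also the model of the subsequent work [2].

Detection *without mismatch* is well understood. The largest whitened eigenvalue reveals a signal above a phase transition, whose location diverges as $m/n\to1$ [3]. At $n=m$ this eigenvalue needs an SNR proportional to $m$ [4]. Tests that use the whole spectrum do much better. For real data, Johnstone and Onatski [5] show that a fixed SNR gives nontrivial power even when $m/n\to1$. These tests rely on accurate knowledge of the noise spectrum.

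Detection *with mismatch* has been studied through SNR walls [6] and through the false-alarm rates of particular detectors [7]. To our knowledge, it has not been determined how much of the advantage of the whole spectrum survives an unknown change in the shape of the covariance when $n$ is close to $m$.

This paper shows that such a change costs a factor of order $\ln m$. For a fixed mismatch bound $K>1$ and $n,p\ge m$, the contributions are:

(i) a converse showing that all detectors are nearly blind below a small multiple of $\min\{\ln m,n/(n-m)\}$ (Sec. IV);

(ii) a detector that succeeds above a large multiple of the same quantity, built on an unbiased spectral statistic whose variance bound depends on neither the dimension nor the covariance (Secs. III and IV);

(iii) a finite-sample bound showing that, at $n=p=m$, the SCN misses this order by a factor of at least order $m/\ln m$ (Sec. V).

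Several tools are borrowed. Moment matching is a standard route to logarithmic lower bounds [8]. Cycle statistics estimate spectral moments in [9], and polynomial methods for spectral functionals of a noisy matrix appear in [10]. Lemma 3 is a Bhattacharyya-type inequality [11]. Lemma 2 uses the Hardy space of the matrix ball [12], [13]. For identity covariance, its variance calculation reduces to the one for Haar unitary matrices in [14].

## II. System Model and Signal Model

Throughout, $m\ge2$ and $n,p\ge m$. Eigenvalues are listed in decreasing order, and $(a)_k=a(a+1)\cdots(a+k-1)$.

*1) Training Phase:* The matrix $X\in\mathbb C^{m\times n}$ has independent $\mathcal{CN}(0,\Sigma)$ columns, where $\Sigma\succ0$ is unknown.

*2) Disturbed Sensing Phase:* Independently of $X$, the matrix $Y\in\mathbb C^{m\times p}$ has independent $\mathcal{CN}(0,S)$ columns, where

$$
S=\begin{cases}S_0,&\mathcal H_0,\\ S_0+\rho hh^\dagger,&\mathcal H_1.\end{cases}
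$$

The noise-plus-jammer covariance $S_0$ is unknown, subject to

$$
\mu\Sigma\preceq S_0\preceq K\mu\Sigma\quad\text{for some }\mu>0. \tag{1}
$$

The bound $K$ is known, while $\mu$, $\rho$ and $h$ are not. The model of [1] is the case $K=1$. The effective SNR is $\gamma_e=\rho h^\dagger S_0^{-1}h$, which agrees with [1] when $K=1$.

*3) Signal Whitening:* Let $\widehat\Sigma=XX^\dagger/n$ and $\widehat S=YY^\dagger/p$. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\widehat\Psi=\widehat\Sigma^{-1}\widehat S$. The SCN is $\lambda_1/\lambda_m$. We write $\lambda_{\rm med}=\lambda_{\lceil m/2\rceil}$.

*4) Performance Measure:* A detector is any possibly randomized test based on $(X,Y)$. Its worst-case total error is

$$
P_E(\gamma)=\sup_{\mathcal H_0}P_F+\sup_{\mathcal H_1:\ \gamma_e\ge\gamma}(1-P_D),
$$

where the suprema range over all parameters obeying (1). Let $P_E^*(\gamma)$ be the infimum over all detectors. The relevant SNR scale will be

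$$
\Gamma=\min\Big\{\ln m,\ \frac{n}{n-m}\Big\},\qquad\text{with }\Gamma=\ln m\text{ if }n=m.
$$

Both the converse and the construction start from the following identity.

**Lemma 1 (Likelihood-Ratio Kernel).** Put $G=\Sigma^{-1/2}X$. For a complex $m\times m$ matrix $\Delta$ with $\|\Delta\|<1/4$, let

$$
L_\Delta=\det(I+\Delta)^{-n}\exp\operatorname{tr}\big[(I-(I+\Delta)^{-1})GG^\dagger\big].
$$

For Hermitian $\Delta$, this is the likelihood ratio of the covariance $\Sigma^{1/2}(I+\Delta)\Sigma^{1/2}$ against $\Sigma$. The map $\Delta\mapsto L_\Delta$ is holomorphic into $L^2$, and

$$
\mathbb E_\Sigma\big[L_\Delta\overline{L_{\Delta'}}\big]=\det(I-\Delta\Delta'^\dagger)^{-n}. \tag{2}
$$

*Proof.* The bound $\|I-(I+\Delta)^{-1}\|<1/3$ gives a square-integrable dominating function. For (2), combine $\mathbb E e^{\operatorname{tr}HGG^\dagger}=\det(I-H)^{-n}$, valid for $\|H\|<1$, with

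$$
(I+\Delta)\big[(I+\Delta)^{-1}+(I+\Delta'^\dagger)^{-1}-I\big](I+\Delta'^\dagger)=I-\Delta\Delta'^\dagger.\qquad\blacksquare
$$

## III. Spectral-Window Detector

After whitening by $\widehat S$, a signal creates one small population eigenvalue in the training data. We seek a function that is large at this eigenvalue and negligible at all eigenvalues a jammer can produce.

For $u_0>0$, $T>0$ and $u_1=e^Tu_0$, define

$$
g(\sigma)=\int_{u_0}^{u_1}e^{-u\sigma}\frac{du}{u},\qquad b_i(x)=\int_{u_0}^{u_1}{}_0F_1(;i;-ux)\frac{du}{u}.
$$

For a matrix $W\succ0$ with distinct eigenvalues $x_1,\dots,x_m$, define

$$
Z=\operatorname{tr}(V^{-1}H),\qquad V=\big[x_j^{i-1}\big]_{i,j=1}^m,\qquad H=\big[x_j^{i-1}b_i(x_j)\big]_{i,j=1}^m. \tag{3}
$$

**Lemma 2 (Unbiasedness and Dimension-Free Variance).** Let $W$ be an $m\times m$ complex Wishart matrix with $m$ degrees of freedom and any covariance $M\succ0$. Then

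$$
\mathbb EZ=\operatorname{tr}g(M),\qquad \operatorname{Var}Z\le T+9.
$$

*Proof.* See Appendix A. $\blacksquare$

The detector has one design parameter, $T\ge1$, and two regimes.

**(a) Scarce training:** $n=m$ or $n/(n-m)>\ln m$.

1. Keep only $m$ training snapshots, and form $\widehat\Psi$ from them and $Y$.
2. Draw $\xi$ uniformly on $[0,1)$. Let $\hat\mu$ be the largest point of the grid $2^{\xi+\mathbb Z}$ not exceeding $\lambda_{\rm med}$.
3. Compute $Z$ from $x_j=m/\lambda_j$, with $u_0=1600K\hat\mu\ln m$.
4. Declare $\mathcal H_1$ if $Z>T/2$.

**(b) Ample training:** $n/(n-m)\le\ln m$. Declare $\mathcal H_1$ if $\lambda_1/\lambda_{\rm med}>2000K\Gamma^2$.

**Remark 1 (CFAR Property).** The grid is scale invariant in law, and $Z$ depends only on $T$ and the products $u_0x_j$. The rejection probability is therefore a function of the eigenvalue ratios of $\Sigma^{-1}S$. In particular, the detector is exactly CFAR in the model of [1].

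## IV. Detection Performance

**Theorem 1.** Fix $K>1$ and $\delta\in(0,1)$. There are $c>0$ and $m_0$, depending only on $K$ and $\delta$, such that

$$
P_E^*(\gamma)\ge1-\delta\qquad\text{whenever } m\ge m_0,\quad n,p\ge m,\quad 0<\gamma\le c\,\Gamma .
$$

This remains true if the detector is told that $\mu=1$, that $S=I$, and that the jammer covariance $S_0-\Sigma\succeq0$ has rank at most $\sqrt m$.

*Proof.* See Appendix B. $\blacksquare$

**Theorem 2.** Let $K\ge1$, $T\ge1$ and $\gamma\ge2\cdot10^6K^2e^T\,\Gamma$. The detector of Sec. III satisfies

$$
P_E(\gamma)\le32\,(15+\log_2K)\,\frac{T+9}{T^2}+o(1)
$$

as $m\to\infty$. The term $o(1)$ is uniform in $K$, $T$ and $n,p\ge m$.

*Proof.* See Appendix C. $\blacksquare$

*Corollary 2.1:* Fix $K>1$ and $\varepsilon\in(0,1)$, and let $\gamma^*=\inf\{\gamma:P_E^*(\gamma)\le\varepsilon\}$. There are $c,C>0$, depending only on $K$ and $\varepsilon$, such that for all large $m$ and all $n,p\ge m$,

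$$
c\,\min\Big\{\ln m,\frac n{n-m}\Big\}\le\gamma^*\le C\,\min\Big\{\ln m,\frac n{n-m}\Big\}.
$$

This follows by taking $\delta<1-\varepsilon$ in Theorem 1 and $T$ large in Theorem 2.

**Remark 2 (Value of Additional Snapshots).** Extra training does not change the order of $\gamma^*$ until $n-m$ exceeds order $m/\ln m$. Extra sensing snapshots never change it.

**Remark 3 (Vanishing Jammers).** Let $n=m$ and fix $\gamma$. The proof of Theorem 1 gives $P_E^*(\gamma)\to1$ even when $K\downarrow1$, provided that $K-1=m^{-o(1)}$. For example, a jammer with $0\preceq S_0-\Sigma\preceq\Sigma/\ln m$ makes every fixed SNR undetectable in the worst case.

## V. Comparison with the SCN Detector

**Theorem 3.** Let $n=p=m$ and $S_0=\mu\Sigma$. For every threshold, the SCN detector satisfies

$$
P_D-P_F\le\frac{1+\gamma_e}{m-1}.
$$

*Proof.* Let $\Psi=\operatorname{diag}(\psi_i)$ contain the eigenvalues of $\Sigma^{-1}S$. By the latent-root density in [15], the $\lambda_j$ are distributed as the eigenvalues of a Hermitian matrix $F\succ0$ with density $c_m\det\Psi^m\det(\Psi+F)^{-2m}$.

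For $0<y<x$, substitute $F=(yI+xQ)(I+Q)^{-1}$ with $Q\succ0$. The Jacobian is $(x-y)^{m^2}\det(I+Q)^{-2m}$. Put $R=(\Psi+xI)^{-1}(\Psi+yI)$. Since $c_m\int\det(R+Q)^{-2m}dQ=\det R^{-m}$, we obtain

$$
\Pr(y<\lambda_m,\ \lambda_1<x)=\prod_{i=1}^m\Big[\frac{x}{\psi_i+x}-\frac{y}{\psi_i+y}\Big]^m .
$$

Thus $(\lambda_m,\lambda_1)$ has the law of the minimum and maximum of the $m^2$ variables $\psi_i\zeta_{ij}$, where the $\zeta_{ij}$ are independent with c.d.f. $x/(1+x)$.

The signal multiplies $m$ of these variables by $1+\gamma_e$. This can increase the ratio of the extremes only if one of those $m$ variables is the new maximum.

Let $\zeta^*$ be the largest of the other $m^2-m$ variables $\zeta_{ij}$. A union bound gives

$$
P_D-P_F\le m\,\mathbb E\frac{1+\gamma_e}{1+\gamma_e+\zeta^*}\le m(1+\gamma_e)\,\mathbb E\frac1{1+\zeta^*}=\frac{m(1+\gamma_e)}{m^2-m+1},
$$

which implies the claim. $\blacksquare$

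For $n=p=m$ and fixed $K>1$, the three theorems give the following limits of the worst-case total error. In the second row, the detector of Sec. III is used with $T\to\infty$ slowly enough.

| SNR | SCN, any threshold | Best detector |
|---|---|---|
| $\gamma\ll\ln m$ | $1$ | $1$ |
| $\ln m\ll\gamma\ll m$ | $1$ | $0$ |

These are statements about growth rates. The constants in Theorem 2 are large, and no claim is made about performance at a particular array size.

## VI. Conclusion

For a rank-one signal in complex Gaussian noise with a fixed mismatch bound $K>1$ and $n,p\ge m$, the minimax SNR is of order $\min\{\ln m,n/(n-m)\}$. At $n=p=m$, the SNR requirement of the SCN can thus be reduced from at least linear to logarithmic in $m$, while keeping the CFAR property and tolerating non-proportional jamming. No detector improves on the logarithm. The sharp constants and their dependence on $K$ remain open.

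## Appendix A (Proof of Lemma 2)

Since $Z$ depends only on eigenvalues, take $M=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$.

*1) Mean.* For distinct $\sigma_k$, the eigenvalue density of $W$ is proportional to $\det V\cdot\det[e^{-x_j/\sigma_k}]$. This follows from [15] and the Harish-Chandra–Itzykson–Zuber formula. Termwise integration gives

$$
\int_0^\infty x^{i-1}b_i(x)e^{-x/\sigma}dx=(i-1)!\,\sigma^ig(\sigma).
$$

Andréief's identity then yields

$$
\mathbb E\frac{\det(V+sH)}{\det V}=\prod_k\big(1+sg(\sigma_k)\big).
$$

The coefficient of $s$ is the identity $\mathbb EZ=\operatorname{tr}g(M)$.

The $b_i$ are bounded on $[0,\infty)$. The eigenvalue density is at most a constant times $(\det V)^2e^{-\sum_jx_j/\max_k\sigma_k}$, locally uniformly in $M$. Hence $Z$ is integrable, and the identity extends to repeated $\sigma_k$ by continuity.

*2) Transfer to the unitary group.* Define the entire function

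$$
\Phi(\Delta)=\operatorname{tr}g(M+M\Delta)-\operatorname{tr}g(M).
$$

Hua's Cauchy formula [12] states that a function $\Theta$ holomorphic near the closed matrix unit ball satisfies

$$
\Theta(\Delta)=\int\Theta(U)\,k_\Delta(U)\,dU,\qquad k_\Delta(U)=\det(I-\Delta U^\dagger)^{-m},
$$

for $\|\Delta\|<1$. Here $dU$ is Haar probability measure on $\mathrm U(m)$. In particular,

$$
\int k_\Delta\overline{k_{\Delta'}}\,dU=\det(I-\Delta\Delta'^\dagger)^{-m}.
$$

This is the kernel (2) with $n=m$. Taking $\Sigma=M$ in Lemma 1, the map $L_\Delta\mapsto k_\Delta$ therefore extends to a linear isometry between the spans.

It follows that the linear functional $L_\Delta\mapsto\Phi(\Delta)$ is well defined and has norm at most $\|\Phi\|_{L^2(\mathrm U(m))}$. By the Riesz theorem, some function $f(W)$ with at most this $L^2$ norm satisfies $\mathbb E[fL_\Delta]=\Phi(\Delta)$.

By step 1, $Z-\operatorname{tr}g(M)$ has the same expectation as $f$ for all covariances near $M$. The Wishart family is complete, so the two are equal almost surely. Hence

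$$
\operatorname{Var}Z\le\int|\Phi(U)|^2dU. \tag{4}
$$

*3) Orthogonal expansion.* For a vector $a$ of nonnegative integers with sum $|a|=k$, define the polynomial $Q_a$ by

$$
\operatorname{tr}\big[(\operatorname{diag}(z)\,U)^k\big]=\sum_{|a|=k}z^aQ_a(U).
$$

Let $R_a$ be a sum of $k$ independent exponential variables, of which $a_i$ have rate $\sigma_i$. Let $p_a$ be its density.

We have

$$
\frac{d}{ds}\operatorname{tr}e^{-u(M+sMU)}=-u\operatorname{tr}\big[MUe^{-u(M+sMU)}\big].
$$

Expanding the last exponential in its Duhamel series and integrating over $s\in[0,1]$ gives

$$
\operatorname{tr}e^{-u(M+MU)}-\operatorname{tr}e^{-uM}=u\sum_{k\ge1}\frac{(-1)^k}{k}\sum_{|a|=k}p_a(u)Q_a(U).
$$

Integration against $du/u$ yields

$$
\Phi(U)=\sum_{k\ge1}\frac{(-1)^k}k\sum_{|a|=k}\pi_aQ_a(U),\qquad \pi_a=\Pr(u_0\le R_a\le u_1).
$$

Multiplying $U$ on the left by a diagonal unitary $\operatorname{diag}(d)$ multiplies $Q_a$ by $d^a$. The $Q_a$ are therefore orthogonal. With $w_a=\int|Q_a|^2dU$,

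$$
\int|\Phi|^2dU=\sum_{k\ge1}\frac{v_k}{k^2},\qquad v_k=\sum_{|a|=k}w_a\pi_a^2. \tag{5}
$$

*4) The weights.* The $k$th power sum is the alternating sum of the Schur polynomials $s_\nu$ over hook partitions $\nu$ of $k$. Exactly $\min(k,m)$ hooks have at most $m$ rows. Schur orthogonality gives, for $z_i\ge0$,

$$
\sum_{|a|=k}w_az^a=\sum_{\nu\text{ hook}}\frac{s_\nu(z)}{s_\nu(1,\dots,1)}, \tag{6}
$$

where the sum is over those hooks. In particular, $\sum_aw_a\le k$. By symmetry, $\sum_aw_aa_i\le k^2/m$ for each $i$.

Let $B=U\operatorname{diag}(z)U^\dagger$, and let $B_{[i]}$ be its leading $i\times i$ block. We use the spherical integral formula [13, Ch. XI]

$$
\frac{s_\nu(z)}{s_\nu(1,\dots,1)}=\int\prod_i(\det B_{[i]})^{\nu_i-\nu_{i+1}}dU .
$$

Hadamard's inequality bounds the integrand by $\prod_iB_{ii}^{\nu_i}$, and Hölder's inequality bounds the integral by $\int B_{11}^kdU$. Therefore

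$$
\sum_{|a|=k}w_az^a\le k\,\mathbb E\Big(\sum_iz_i|\omega_i|^2\Big)^k, \tag{7}
$$

where $\omega$ is uniform on the unit sphere of $\mathbb C^m$.

*5) Three bounds on $v_k$.* Put $y_i=1/(1+u_1\sigma_i)$ and $\bar y=m^{-1}\sum_iy_i$.

First, $\pi_a\le1$ gives $v_k\le k$.

Second,

$$
\pi_a\le2\big(1-\mathbb Ee^{-R_a/u_0}\big)\le2\sum_i\frac{a_i}{1+u_0\sigma_i}\le2e^T\sum_ia_iy_i ,
$$

so $v_k\le2e^T\bar yk^2$.

Third, $\pi_a\le e\,\mathbb Ee^{-R_a/u_1}=e\prod_i(1-y_i)^{a_i}$. By (7) and Jensen's inequality,

$$
v_k\le ek\,\mathbb Ee^{-k\sum_iy_i|\omega_i|^2}\le ek\,\mathbb Ee^{-k\bar y\,m|\omega_1|^2}\le e/\bar y .
$$

The last step holds because the density of $m|\omega_1|^2$ is at most one.

In (5), use the second bound for $k\le e^{-T}/\bar y$, the third for $k>1/\bar y$, and the first in between. The sum is at most $2+2e+(1+T)<T+9$. With (4), this proves the lemma. $\blacksquare$

## Appendix B (Proof of Theorem 1)

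We move one eigenvalue of $\Sigma$ toward zero to create the signal. At the same time, we move the jammer's eigenvalues so that the rejection probability of every test stays almost constant.

*1) Reduction.* Set $S=I$ under both hypotheses. Given a detector $\varphi$, let $f(X)=\mathbb E\,\varphi(UX,Y)$, averaged over $Y$ and a Haar unitary $U$. Let $F(\Sigma)=\mathbb E_\Sigma f$. Then $0\le f\le1$, and $F$ is invariant under unitary conjugation.

Put $s_0=1/(1+\gamma)$. Consider diagonal matrices $\Sigma$ with entries $\sigma_0,\dots,\sigma_{m-1}$, where $\sigma_j\in[1/K,1]$ for $j\ge1$.

- If $\sigma_0=1$, then $S_0=I$ gives an admissible null. Call such a matrix $\Sigma^{(0)}$.
- If $\sigma_0=s_0$, then $S_0=\operatorname{diag}(s_0,1,\dots,1)$ and $\rho hh^\dagger=I-S_0$ give an admissible alternative with $\gamma_e=\gamma$. Call such a matrix $\Sigma^{(1)}$.

In both cases $\mu=1$, and unitary conjugates are also admissible. Hence

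$$
P_E(\gamma)\ge1-\big|F(\Sigma^{(1)})-F(\Sigma^{(0)})\big|. \tag{8}
$$

If $\gamma\le K-1$, the signal is itself an admissible rank-one jammer, and $P_E^*(\gamma)=1$. We may therefore assume that

$$
1/s_0\le c'\Gamma,\qquad c'=cK/(K-1)\le1/8. \tag{9}
$$

*2) Divided differences of the gradient.* Write $\partial_iF=\partial F/\partial\sigma_i$. For a nonempty index set $\mathcal I$ and distinct $\sigma_i$, define

$$
D(\mathcal I)=\sum_{i\in\mathcal I}\frac{\partial_iF}{\prod_{j\in\mathcal I\setminus\{i\}}(\sigma_i-\sigma_j)} .
$$

**Lemma 3 (Cycle Bound).** Each $D(\mathcal I)$ extends continuously to all diagonal $\Sigma\succ0$, and

$$
\sum_{\mathcal I\ne\emptyset}\frac{(|\mathcal I|-1)!}{(n)_{|\mathcal I|}}\,|D(\mathcal I)|^2\prod_{i\in\mathcal I}\sigma_i^2\le\frac14 . \tag{10}
$$

*Proof.* The formula $F(\Sigma^{1/2}(I+\Delta)\Sigma^{1/2})=\mathbb E_\Sigma[fL_\Delta]$ extends $F$ holomorphically near $\Sigma$. By the identity theorem, the extension is invariant under conjugation by invertible matrices near $I$.

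Let $\pi$ be a cyclic permutation of $\mathcal I$, with $k=|\mathcal I|$. Put $\Delta_\pi(z)=\sum_{i\in\mathcal I}z_iE_{i,\pi(i)}$, where the $E_{i,j}$ are matrix units. The $\mathcal I$-block of $\Sigma+\Delta_\pi(z)$ has characteristic polynomial

$$
\prod_{i\in\mathcal I}(x-\sigma_i)-\prod_{i\in\mathcal I}z_i .
$$

For distinct $\sigma_i$, first-order perturbation of its roots shows that the coefficient of $\prod z_i$ in $F(\Sigma+\Delta_\pi(z))$ is $D(\mathcal I)$. This coefficient is continuous in $\Sigma$, which gives the extension.

Let $\eta_\pi$ be the coefficient of $\prod z_i$ in $L_{\Delta_\pi(z)}$. Let $\eta_{\mathcal I}$ be the sum of $\eta_\pi$ over the $(k-1)!$ cyclic permutations of $\mathcal I$. Then

$$
\mathbb E\eta_{\mathcal I}=0,\qquad \mathbb E[f\eta_{\mathcal I}]=(k-1)!\,D(\mathcal I)\prod_{i\in\mathcal I}\sigma_i .
$$

The kernel (2) is unchanged when both arguments are multiplied on the left by the same diagonal unitary. Hence the $\eta_{\mathcal I}$ for different sets are orthogonal.

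For two cycles $\pi,\pi'$ on the same set, the determinant in (2) factors over the cycles of $\pi'^{-1}\pi$. This gives $\mathbb E[\eta_\pi\overline{\eta_{\pi'}}]=n^{\#(\pi'^{-1}\pi)}$, where $\#$ counts cycles. The sum of $n^{\#}$ over all permutations of $k$ points is $(n)_k$, so

$$
\mathbb E|\eta_{\mathcal I}|^2\le(k-1)!\,(n)_k .
$$

Bessel's inequality and $\operatorname{Var}f\le1/4$ now give (10). $\blacksquare$

*3) Parameters.* Set

$$
\theta=\min\Big\{\frac14,\,1-\frac1K\Big\},\quad J=\Big\lfloor\frac{\ln m}{4\ln(4e/\theta)}\Big\rfloor,\quad w=\Big\lfloor\frac{\sqrt m}{J}\Big\rfloor,\quad r=\lceil4\ln^2m\rceil .
$$

Write $\sigma_0=1-t$. Form $J$ groups of $w$ indices each, and give the indices in group $a$ the eigenvalue $1-t_a$, with $t_a\in(0,\theta)$. The remaining $N=m-1-Jw$ indices, called the bulk, have eigenvalue one. The jammer then has rank $Jw\le\sqrt m$.

Put $q=\sqrt{(N-r)/(n+r)}$ and $d=\theta/(J+1)$. For large $m$,

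$$
n\le2m,\qquad s_0\ge\frac1{\ln m},\qquad q\ge1-\frac{s_0}4,\qquad \frac{m^{1/4}}w<\frac d4 . \tag{11}
$$

The first two conditions follow from (9), and the fourth holds because $J\le\ln m$. For the third,

$$
1-q\le1-q^2\le\frac{n-m}n+\frac{m-N+2r}m\le\frac2\Gamma\le\frac{s_0}4 .
$$

*4) One polynomial approximates all non-bulk derivatives.* Fix a point of this family. By symmetry, $D$ has a common value $A_k$ on all $k$-subsets of the bulk. For $j$ outside the bulk, let $B_k(j)$ be its value on such a subset with $j$ adjoined. Thus $B_0(j)=\partial_jF$.

The recursion for divided differences, extended by continuity, reads

$$
B_{k-1}(j)=A_k-(1-\sigma_j)B_k(j).
$$

Iterating it gives

$$
\partial_jF=P(1-\sigma_j)+(\sigma_j-1)^rB_r(j),\qquad P(x)=\sum_{k=1}^rA_k(-x)^{k-1}. \tag{12}
$$

For $k\le r$ we have $k!\binom Nk/(n)_k\ge q^{2k}$. Counting subsets in (10) therefore yields

$$
\sum_{k=1}^r\frac{q^{2k}|A_k|^2}{k}\le\frac14,\qquad |B_r(j)|\le\frac{\sqrt{n+r}}{2\sigma_jq^r}. \tag{13}
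$$

Let $s=1-t\in[s_0,1]$ and $\tau=1-s/2$. By (11),

$$
\tau/q\le1-s/4. \tag{14}
$$

Every non-bulk index has $1-\sigma_j\le\tau$ and $\sigma_j\ge s_0/2$. The remainder in (12) is thus at most

$$
s_0^{-1}\sqrt{3m}\,e^{-rs_0/4}\le\sqrt3\,m^{-1/2}\ln m. \tag{15}
$$

*5) The compensating jammer.* Let $l_a(t)$ be the Lagrange basis polynomials for the current nodes $t_1,\dots,t_J$. As $t$ runs from $0$ to $1-s_0$, move the nodes according to

$$
\frac{dt_a}{dt}=-\frac{l_a(t)}w,\qquad t_a(0)=ad .
$$

While every node is within $d/4$ of its starting point, $|t_a-t_b|\ge|a-b|d/2$. Consequently,

$$
\sum_a|l_a(t)|\le\sum_a\frac{(2/d)^{J-1}}{(a-1)!(J-a)!}=\frac{(4/d)^{J-1}}{(J-1)!}\le\Big(\frac{4e}\theta\Big)^J\le m^{1/4}. \tag{16}
$$

By (11), each node then moves by less than $d/4$ in total. The solution therefore exists on the whole interval, with all nodes in $(0,\theta)$. The path joins an admissible $\Sigma^{(0)}$ to an admissible $\Sigma^{(1)}$, and it does not depend on the detector.

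The chain rule, together with (12), (15) and (16), gives

$$
\Big|\frac{dF}{dt}\Big|\le\Big|P(t)-\sum_al_a(t)P(t_a)\Big|+4m^{-1/4}\ln m. \tag{17}
$$

*6) Interpolation error.* Let $e_k=t^{k-1}-\sum_al_a(t)t_a^{k-1}$. It vanishes for $k\le J$. For $k>J$, Newton's remainder formula gives

$$
e_k=\mathsf h_{k-1-J}(t,t_1,\dots,t_J)\prod_a(t-t_a),
$$

where $\mathsf h_i$ is the complete homogeneous symmetric polynomial of degree $i$. Since $0\le t\le\tau$,

$$
\mathsf h_i(t,t_1,\dots,t_J)\le\tau^i\prod_a(1-t_a/\tau)^{-1}.
$$

Also $|t-t_a|\le\tau-t_a$, because $t_a\le1/4$ and $\tau\ge\max(t,1/2)$. Hence $|e_k|\le\tau^{k-1}$.

By Cauchy–Schwarz, (13) and (14), the first term in (17) is at most

$$
\frac1{2q}\Big(\sum_{k>J}k(1-s/4)^{2k-2}\Big)^{1/2}\le\frac{2}{qs}(1-s/4)^{J/2}\le\frac3s\,e^{-Js/8}.
$$

Integrating over $s\in[s_0,1]$ gives

$$
\big|F(\Sigma^{(1)})-F(\Sigma^{(0)})\big|\le\frac{24}{Js_0}e^{-Js_0/8}+4m^{-1/4}\ln m. \tag{18}
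$$

By (9), $Js_0\ge1/(5c'\ln(4e/\theta))$ for large $m$. Taking $c$ small and $m$ large makes (18) at most $\delta$, and (8) proves the theorem.

In the setting of Remark 3, $s_0$ is fixed and $\theta=m^{-o(1)}$. Then (11) still holds and $J\to\infty$, so (18) tends to zero. $\blacksquare$

## Appendix C (Proof of Theorem 2)

*1) Spectral bounds.* We use the following consequence of the exponential trace bounds in [16, Sec. 7] and Markov's inequality. Let $G$ be a $k\times N$ standard complex Gaussian matrix with $k\le N$. With probability tending to one as $N\to\infty$, uniformly in $k$, all eigenvalues of $GG^\dagger/N$ lie within $N^{-1/4}$ of

$$
\big[(1-\sqrt{k/N})^2,\ (1+\sqrt{k/N})^2\big].
$$

Below, $n$ is the number of training snapshots actually used. Write $\widehat\Sigma=\Sigma^{1/2}A\Sigma^{1/2}$ and $\widehat S=S^{1/2}BS^{1/2}$, so that $A$ and $B$ are white sample covariances.

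Apply the bound to $A$, to $B$, and to their leading blocks of size $k=\lfloor m/2\rfloor+2$. By interlacing, with probability $1-o(1)$,

$$
\lambda_1(A),\lambda_1(B)\le5,\qquad \lambda_k(A),\lambda_k(B)\ge1/16 .
$$

Under either hypothesis, $\lambda_m(\Sigma^{-1}S)\ge\mu$ and $\lambda_2(\Sigma^{-1}S)\le K\mu$. The $\lambda_j$ are the squared singular values of $A^{-1/2}\Sigma^{-1/2}S^{1/2}B^{1/2}$. The multiplicative Weyl inequalities give

$$
\mu/80\le\lambda_{\rm med}\le80K\mu. \tag{19}
$$

Let $\psi=\lambda_1(\Sigma^{-1}\widehat S)$, which depends only on $Y$. With probability $1-o(1)$,

$$
\psi\le5K\mu\ \text{ under }\mathcal H_0,\qquad \psi\ge\mu\gamma/2\ \text{ under }\mathcal H_1. \tag{20}
$$

The first bound follows from $\lambda_1(B)\le5$. For the second, take $x=S_0^{-1}h$. Then $x^\dagger Sx\ge(1+\gamma_e)\mu\,x^\dagger\Sigma x$, and $x^\dagger\widehat Sx/x^\dagger Sx$ is an average of $p$ independent unit exponentials.

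Given $Y$, the matrix $W=\widehat S^{-1/2}XX^\dagger\widehat S^{-1/2}$ is Wishart with $n$ degrees of freedom and covariance $M=\widehat S^{-1/2}\Sigma\widehat S^{-1/2}$. Its eigenvalues are $n/\lambda_j$, and $\lambda_m(M)=1/\psi$.

*2) Regime (a).* Here $\Gamma=\ln m$, and $W$ has $m$ degrees of freedom. Condition on $\xi$ and on a value of $Y$ satisfying (20).

On the event (19), $\hat\mu$ lies in $[\mu/160,\,80K\mu]$. This interval contains at most $15+\log_2K$ grid points. Fix one of them and use it in place of $\hat\mu$, so that Lemma 2 applies.

Under $\mathcal H_0$, we have $u_0\ge10K\mu\ln m\ge2\psi\ln m$. Therefore

$$
\mathbb EZ=\operatorname{tr}g(M)\le mTe^{-u_0/\psi}\le T/m\le T/4 .
$$

Under $\mathcal H_1$, we have $u_1\le128000K^2e^T\mu\ln m\le\psi/4$. Since $g$ is positive on $(0,\infty)$,

$$
\mathbb EZ\ge g(1/\psi)\ge Te^{-1/4}\ge3T/4 .
$$

By Chebyshev's inequality, each conditional error probability is at most $16(T+9)/T^2$. A union bound over the grid points, summed over the two hypotheses, proves the claim in this regime.

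*3) Regime (b).* Here $\Gamma=n/(n-m)\le\ln m$. With probability $1-o(1)$,

$$
\lambda_m(A)\ge\frac1{4\Gamma^2}-n^{-1/4}\ge\frac1{5\Gamma^2}.
$$

Under $\mathcal H_0$, this gives $\lambda_1\le25K\mu\Gamma^2$. By (19), $\lambda_1/\lambda_{\rm med}\le2000K\Gamma^2$, so there is no false alarm.

Under $\mathcal H_1$, let $v$ be a unit eigenvector of $M$ with eigenvalue $1/\psi$. Given $Y$, we have $v^\dagger W^{-1}v=\psi/\chi$, where $\chi$ is distributed as a sum of $n-m+1$ independent unit exponentials.

Since $n-m\ge m/\ln m$, we have $\chi\le2(n-m)$ with probability $1-o(1)$. Thus

$$
\lambda_1\ge n\psi/\chi\ge\mu\gamma\Gamma/4 .
$$

By (19), $\lambda_1/\lambda_{\rm med}\ge\gamma\Gamma/(320K)>2000K\Gamma^2$, so the signal is detected. The total error in this regime is $o(1)$. $\blacksquare$
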